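\documentclass[11pt,eqsecnum,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dH}{\mathrm{d}H}
\newcommand{\dd}[1]{\mathrm{dd}_{\mathrm{#1}}H}
\newcommand{\es}{\varnothing}

\begin{document}

\title{A Random-Walk Proof of the $L/n^{1-s}$ Law for Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we give a short proof of Yaida's result that representation learning is governed by $\gamma=L/n^{1-s}$ along the family of hyperparameter scalings joining the neural-tangent and maximal-update strategies. We first differentiate the network along three random directions in parameter space, which replaces the forward equations for the neural tangent kernel and its differentials by one recursion for a covariance matrix. We then show that the relevant entries of this matrix fluctuate like a random walk with $L$ steps of size $n^{-1/2}$. An exact rescaling of the output supplies the dependence on $s$.
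\end{abstract}
\maketitle

\section{Introduction}

Whenever a neural network is made wider or deeper, its initialization variances and learning rates must be set anew, and one would like a rule that preserves its ability to learn representations. Two well-known rules are the neural-tangent (NT) scaling~\cite{JGH} and the maximal-update scaling~\cite{YH}. Yaida~\cite{Y} showed that the principles of criticality and learning-rate equivalence single out a family joining the two, indexed by $s\in[0,1]$.\footnote{As noted in Ref.~\cite{Y}, the family is the uniform parametrization of Ref.~\cite{YH}.} He further found that the leading change of the neural tangent kernel (NTK) at width $n$ and depth $L$ is set by
\begin{equation}
\gamma=\frac{L}{n^{1-s}}\,.
\end{equation}

The hard part is the factor of $L$, which Ref.~\cite{Y} imports from the book~\cite{PDLT}. There, forward equations for the NTK and its three lowest differentials are averaged into coupled recursions for ten rank-four tensors, which are then solved at large depth. Feynman rules~\cite{GMG,GG} shorten the derivation of these recursions but still proceed tensor by tensor. Our proof uses none of them. Its only outside inputs are textbook facts about Gaussians and independent sums.

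In \S\ref{sec:review} we fix notation and state the theorem. In \S\ref{sec:forward} we express every differential through a single random covariance matrix, and in \S\ref{sec:family} we recover the family and its width scalings. In \S\ref{sec:depth} we obtain the factor of $L$ by observing that the linearized recursion for this matrix is triangular and close to the identity. This completes the proof, and \S\ref{sec:limits} reads off the large-model limits. Appendix~\ref{app:joint} goes beyond Ref.~\cite{Y} by controlling the error when depth and width grow together. Appendix~\ref{app:more} treats non-Gaussian weights and the one-hidden-layer hierarchy.

\section{Review and Scaling Statements}\label{sec:review}

Consider the multilayer perceptron
\begin{equation}
z^{(1)}=b^{(1)}+W^{(1)}x\,,\qquad z^{(\ell+1)}=b^{(\ell+1)}+W^{(\ell+1)}\sigma(z^{(\ell)})\,,\qquad f=z^{(L)}\,,
\end{equation}
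with $L\ge2$ and hidden widths $n_\ell$ within constant factors of $n$. The inputs $x_\alpha$ form a finite set of distinct nonzero vectors. The activation $\sigma$ is smooth and nonconstant, and each of its derivatives is polynomially bounded. The parameters $\theta_\mu$ are independent centered Gaussians, and gradient descent gives $\theta_\mu$ the learning rate $\eta\lambda_\mu$. For the biases and weights of layer $\ell$, respectively,
\begin{equation}
\E\theta_\mu^2=\frac{C_b^{(\ell)}}{n^{p_\ell}}\,,\ \frac{C_W^{(\ell)}}{n^{p_\ell}n_{\ell-1}}\,;\qquad
\lambda_\mu=\frac{\lambda_b^{(\ell)}}{n^{q_\ell}}\,,\ \frac{\lambda_W^{(\ell)}}{n^{q_\ell}n_{\ell-1}}\,;\qquad \eta=n^r\eta_0\,,
\end{equation}
where $C_W,\lambda_W,\eta_0>0$ and $C_b,\lambda_b\ge0$. Shifting $r$ and all the $q_\ell$ by the same amount is a gauge transformation that changes nothing. The NT scaling has all exponents zero.

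Abbreviate $f^a=f_{i_a}(x_{\alpha_a})$. Summing over parameter indices, the NTK and its differentials at initialization are
\begin{align}
H&=\sum\lambda_\mu\,\partial_\mu f^0\,\partial_\mu f^1\,,\notag\\
\dH&=\sum\lambda_\mu\lambda_\nu\,\partial_{\mu\nu}f^0\,\partial_\mu f^1\,\partial_\nu f^2\,,\notag\\
\dd{I}&=\sum\lambda_\mu\lambda_\nu\lambda_\pi\,\partial_{\mu\nu\pi}f^0\,\partial_\mu f^1\,\partial_\nu f^2\,\partial_\pi f^3\,,\\
\dd{II}&=\sum\lambda_\mu\lambda_\nu\lambda_\pi\,\partial_{\mu\nu}f^0\,\partial_{\mu\pi}f^1\,\partial_\nu f^2\,\partial_\pi f^3\,.\notag
\end{align}
The \emph{meta-principles} of Ref.~\cite{Y} are three requirements on powers of $n$. Hidden preactivations have variance of order one, all layers contribute at the same order to the diagonal of $\E H$, and the diagonal of $\eta\,\E H$ is of order one.

Statements about depth also require the order-one hyperparameters to be tuned. Let $K_\ell$ and $\Theta_\ell$ be the infinite-width variance and diagonal NTK of layer $\ell$ at the NT scaling. We call the network \emph{critical} if $\sigma(0)=0$, $\sigma'(0)=1$, $C_b=0$, $C_W=1$, and $\sigma$ lies in one of the two smooth classes whose differentials are analyzed in Ref.~\cite{PDLT}.\footnote{A general slope $\sigma'(0)\neq0$ is absorbed into the weights. The exponent $\rho$ is called $p_\perp$ in Ref.~\cite{PDLT}.} With $t_2=\sigma''(0)$ and $t_3=\sigma'''(0)$, these are:
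\begin{itemize}
\item The linear class, $\sigma(z)=z$. Here we set $\kappa=\rho=0$.
\item The $K^\star=0$ class, where $a\equiv-t_3-\frac34t_2^2>0$ and $K_\ell\to0$ for each input. Here we set $\kappa=1$ and $\rho=1-t_2^2/(4a)\le1$. Examples are $\tanh$ and $\sin$, with $\rho=1$.
\end{itemize}
For critical networks we use the learning rates prescribed by the equivalence principle,
\begin{equation}\label{eq:rates}
\lambda_b^{(\ell)}\lesssim\ell^{-\rho}\,,\qquad\lambda_W^{(\ell)}\asymp\ell^{\kappa-\rho}\,,\qquad\eta_0\asymp1/\Theta_L\,.
\end{equation}
The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ are independent of width, depth, and $s$. Those in $O_L(\cdot)$ may depend on depth.

\medskip\noindent\textbf{Theorem.}
\begin{enumerate}
\item[(i)] \emph{The meta-principles hold if and only if, up to gauge and for some $s$,}
\begin{equation}\label{eq:family}
p_\ell=q_\ell=0\quad(\ell<L)\,,\qquad p_L=q_L=r=s\,.
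\end{equation}
\item[(ii)] \emph{On this family, for all output and sample indices,}
\begin{equation}\label{eq:width}
\E\big[f^3\,\eta^2\dH\big]=\frac{P+O_L(n^{-1/2})}{n}\,,\qquad
\E\big[\eta^3\dd{I,II}\big]=\frac{R_{\mathrm{I,II}}+O_L(n^{-1/2})}{n^{1-s}}\,.
\end{equation}
\emph{The coefficients are $O_L(1)$, are independent of $s$, and depend on the widths only through $n_\ell/n$. For a single input with $i_0=i_1$ and $i_2=i_3$, we have $R_{\mathrm{II}}>0$. The outputs and these differentials stay bounded as $n\to\infty$ exactly when $0\le s\le1$.}
\item[(iii)] \emph{For critical networks,}
\begin{equation}\label{eq:depth}
|P|\lesssim L\,,\qquad K_L|R_{\mathrm{I,II}}|\lesssim L\,,
\end{equation}
\emph{and $K_LR_{\mathrm{II}}\asymp L$ for the components singled out in (ii).}
\end{enumerate}

Thus the dNTK contributes $O(L/n)$, and the ddNTKs contribute at order $\gamma$.\footnote{This is the sense in which Ref.~\cite{Y} asserts its scalings. As the footnote to its dNTK formula explains, they describe dimensionless ratios at leading order in $1/n$. The factor $K_L$ makes our ddNTK ratio dimensionless, and the lower bound shows that it cannot be dropped. The large-depth solutions in Ref.~\cite{PDLT} are for a single input, while the upper bounds here cover all sample indices.}

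\section{Propagating Derivatives Forward}\label{sec:forward}

Throughout this section we work at the NT scaling.

\subsection{One Recursion}

Draw independent vectors $\xi_1,\xi_2,\xi_3\sim\mathcal N(0,\mathrm{diag}\,\lambda)$ in parameter space, independent of $\theta$. For $A\subset\{1,2,3\}$, a subscript $A$ denotes one derivative along each $\xi_e$ with $e\in A$. For example, $f_\es=f$ and $f_{12}=\sum\xi_{1\mu}\xi_{2\nu}\partial_{\mu\nu}f$. Averaging over the $\xi$'s restores the contractions:
\begin{align}\label{eq:probes}
H&=\E_\xi[f^0_1f^1_1]\,,&\dH&=\E_\xi[f^0_{12}f^1_1f^2_2]\,,\notag\\
\dd{I}&=\E_\xi[f^0_{123}f^1_1f^2_2f^3_3]\,,&\dd{II}&=\E_\xi[f^0_{12}f^1_{13}f^2_2f^3_3]\,.
\end{align}

Collect the derivatives of one preactivation, on all inputs, into a vector $Z=(z_{A\alpha})$. By the chain rule, the derivatives of any $\phi(z)$ are functions of $Z$:
\begin{equation}\label{eq:chain}
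\phi_A=\sum_{\text{partitions }\mathcal P\text{ of }A}\phi^{(|\mathcal P|)}(z_\es)\prod_{S\in\mathcal P}z_S\,,\qquad
\frac{\partial\phi_A}{\partial z_S}=\mathbf 1_{S\subset A}\,\phi'_{A\setminus S}\,.
\end{equation}
The product rule gives
\[
z_A^{(\ell+1)}=b_A+W\sigma_A+\sum_{e\in A}W_e\,\sigma_{A\setminus e}\,,
\]
where $W_e$ and $b_e$ are the components of $\xi_e$ in layer $\ell+1$, and $b_A=0$ for $|A|\ge2$. This expression is linear in the Gaussians belonging to that layer. Hence, given the earlier layers, the vectors $Z_i^{(\ell+1)}$ are i.i.d.\ centered Gaussians with covariance
\begin{align}
G^{(\ell+1)}&=\frac1{n_\ell}\sum_{j=1}^{n_\ell}F_\ell\big(Z_j^{(\ell)}\big)\,,\label{eq:G}\\
(F_\ell)_{A\alpha,B\beta}&=c_{AB}+C_W\,\sigma_{A\alpha}\sigma_{B\beta}+\lambda_W\sum_{e\in A\cap B}\sigma_{A\setminus e,\alpha}\,\sigma_{B\setminus e,\beta}\,.\label{eq:F}
\end{align}
Here $c_{\es\es}=C_b$, $c_{ee}=\lambda_b$, all other $c_{AB}$ vanish, and the hyperparameters are those of layer $\ell+1$. The matrix $G^{(1)}$ is deterministic. This finite-dimensional Markov chain is the only forward equation we need.\footnote{Conditional Gaussianity is the basis of Hanin's analysis of outputs and their \emph{input} derivatives~\cite{H}, and of the covariance chain of Li, Nica, and Roy~\cite{LNR}. See also Ref.~\cite{SS} for higher input derivatives at infinite width. Writing a contraction as an average over random vectors is familiar from trace estimation~\cite{Hu}. We combine the two so that parameter derivatives can be treated as forward signals.}

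\subsection{Linearizing}

Write $\av{\cdot}_G$ for the average over $Z\sim\mathcal N(0,G)$, and $\|\cdot\|_k$ for the $L^k$ norm. Define $g^{(1)}=G^{(1)}$ and $g^{(\ell+1)}=\av{F_\ell}_{g^{(\ell)}}$. An unlabeled bracket will refer to $g^{(\ell)}$.

We use two standard facts. The first is Price's formula~\cite{Price}: if $F$ is smooth with polynomially bounded derivatives, then along any segment of covariance matrices, singular or not,
\begin{equation}\label{eq:price}
\frac{d}{dt}\av F_{G+t\,\delta G}=\frac12\sum_{I,I'}\delta G_{II'}\,\av{\partial_I\partial_{I'}F}_{G+t\,\delta G}\,.
\end{equation}
The second is the Marcinkiewicz--Zygmund inequality: for $k\ge2$, the mean of $n$ i.i.d.\ centered variables has $L^k$ norm at most $C_kn^{-1/2}$ times that of one variable.

Let $\Delta^{(\ell)}=G^{(\ell)}-g^{(\ell)}$. Then $\Delta^{(\ell+1)}=\av{F_\ell}_{G^{(\ell)}}-\av{F_\ell}+N_\ell$, where the sampling noise $N_\ell$ is centered given $G^{(\ell)}$. The two facts give $\|\Delta^{(\ell)}\|_k=O_\ell(n^{-1/2})$ for every $k$, by induction on $\ell$. Applying \eqref{eq:price} twice, we obtain
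\begin{equation}\label{eq:lin}
\Delta^{(\ell+1)}=J_\ell\Delta^{(\ell)}+N_\ell+O_\ell(1/n)\quad\text{in }L^2\,,
\end{equation}
where $J_\ell$ is the derivative of $G\mapsto\av{F_\ell}_G$ at $g^{(\ell)}$. Since $N_\ell$ is uncorrelated with $\Delta^{(\ell)}$, it follows that $n\,\E[\Delta^{(\ell)}\otimes\Delta^{(\ell)}]=\Sigma^{(\ell)}+O_\ell(n^{-1/2})$, where
\begin{equation}\label{eq:Sigma}
\Sigma^{(1)}=0\,,\qquad\Sigma^{(\ell+1)}=J_\ell\Sigma^{(\ell)}J_\ell^{\mathsf T}+\frac n{n_\ell}\mathrm{Cov}_{g^{(\ell)}}(F_\ell)\,.
\end{equation}
By \eqref{eq:chain} and \eqref{eq:price}, all of $J_\ell$ can be read from one formula:
\begin{align}\label{eq:J}
\delta\av{\sigma_{A\alpha}\sigma_{B\beta}}={}&\sum_{S\subset A,\ T\subset B}\av{\sigma'_{A\setminus S,\alpha}\,\sigma'_{B\setminus T,\beta}}\,\delta G_{S\alpha,T\beta}\\
&+\frac12\Big[\sum_{\substack{S,T\subset A\\ S\cap T=\es}}\av{\sigma''_{A\setminus(S\cup T),\alpha}\,\sigma_{B\beta}}\,\delta G_{S\alpha,T\alpha}+(A\alpha\leftrightarrow B\beta)\Big]\,.\notag
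\end{align}

\subsection{Using Parity}

Call an entry $(A\alpha,B\beta)$ \emph{odd} if $A\ne B$. If $e$ lies in exactly one of the two sets, then the symmetry $\xi_e\to-\xi_e$ flips the sign of that entry of $G$. So odd entries have mean zero, and they vanish in $g$. Under $\av\cdot$, the variables $z_A$ with different $A$ are therefore independent, and
\begin{equation}\label{eq:parity}
\av{\phi_S\,\psi_T}=0\quad\text{for }S\ne T\,.
\end{equation}
It follows from \eqref{eq:J} that the odd entries of $J_\ell\,\delta G$ involve only odd entries of $\delta G$. We also recover the familiar recursions for $K=g_{\es\es}$ and $\Theta=g_{11}$ on a single input,
\begin{equation}\label{eq:KTheta}
K_{\ell+1}=C_b+C_W\av{\sigma^2}\,,\qquad\Theta_{\ell+1}=\lambda_b+\lambda_W\av{\sigma^2}+\chi_\ell\Theta_\ell\,,\qquad\chi_\ell\equiv C_W\av{\sigma'^2}\,.
\end{equation}

Now, by \eqref{eq:probes}, each of $\E[f^3\dH]$, $\E[\dd{I}]$, and $\E[\dd{II}]$ is a fourth moment of the last layer. The index sets are
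\[
(12,1,2,\es)\,,\qquad(123,1,2,3)\,,\qquad(12,13,2,3)\,,
\]
respectively. \emph{In each list the four sets are distinct.} Wick's theorem, applied given $G^{(L)}$, therefore produces only odd entries. With sample indices suppressed,
\begin{equation}\label{eq:wick}
n\,\E\big[f^0_{A_0}f^1_{A_1}f^2_{A_2}f^3_{A_3}\big]=\delta_{i_0i_1}\delta_{i_2i_3}\,\Sigma^{(L)}_{(A_0,A_1),(A_2,A_3)}+\text{two other pairings}+O_L(n^{-1/2})\,.
\end{equation}

\section{Recovering the Family}\label{sec:family}

If $p_1=\dots=p_{\ell-1}=0$, then $z^{(\ell)}$ is $n^{-p_\ell/2}$ times its NT version, whose variance tends to $K_\ell>0$. So the first principle says that $p_\ell=0$ for $\ell<L$. Put $s=p_L$ and write the last-layer parameters as $n^{-s/2}\tilde\theta^{(L)}$. Then
\begin{equation}\label{eq:rescale}
f=n^{-s/2}\tilde f\,,
\end{equation}
where $\tilde f$ has the NT initialization.\footnote{This is the output rescaling of Refs.~\cite{COB,GSJW}. Its relation to the family is explained in Ref.~\cite{Ka}.}

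The contribution of layer $\ell$ to $\eta H$ is its NT value multiplied by $n^{r-q_\ell-s}$ if $\ell<L$, and by $n^{r-q_L}$ if $\ell=L$. Each NT contribution has a mean with a positive limit, as we see from \eqref{eq:KTheta} by setting the other layers' learning rates to zero. The remaining two principles therefore say that $q_\ell=r-s$ for $\ell<L$ and $q_L=r$. The gauge choice $r=s$ proves (i).

In the coordinates $\tilde\theta$, the $\lambda_\mu$ of \eqref{eq:family} become exactly the NT ones. Each copy of $f$ thus costs $n^{-s/2}$, and each $\eta$ gains $n^s$:
\begin{equation}\label{eq:exact}
f\,\eta^2\dH=\eta_0^2\,\tilde f\,\widetilde{\dH}\,,\qquad\eta^3\dd{I,II}=n^s\eta_0^3\,\widetilde{\dd{I,II}}\,.
\end{equation}
Together with \eqref{eq:wick}, this proves \eqref{eq:width}. Since $\E f^2$ is of order $n^{-s}$, the range $0\le s\le1$ follows once we show $R_{\mathrm{II}}>0$ in \S\ref{sec:lower}.

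\section{Measuring Representation Learning}\label{sec:depth}

It remains to estimate the odd block of $\Sigma^{(L)}$. We use two elementary facts about sequences $x_\ell\ge0$, with the hypotheses holding for large $\ell$:
\begin{itemize}
\item If $x_{\ell+1}\le(1+h/\ell)x_\ell+C\ell^{d-1}$ with $h<d$, then $x_\ell\lesssim\ell^d$. To see this, compare with a large multiple of $\ell^d$.
\item If $x_{\ell+1}\ge(1-C/\ell)x_\ell+c\,\ell^{d-1}$ with $c>0$, then $x_\ell\gtrsim\ell^d$ for large $\ell$. To see this, keep only the last $\ell/2$ steps.
\end{itemize}

\subsection{Choosing Units}\label{sec:units}

Let the network be critical. In the $K^\star=0$ class, Taylor expansion gives $K_{\ell+1}=K_\ell-aK_\ell^2+o(K_\ell^2)$. Hence $1/K_{\ell+1}-1/K_\ell\to a$, so $K_\ell\sim1/(a\ell)$ for every input. Expanding in the same way,
\begin{equation}\label{eq:chis}
\chi_\ell=1-\frac{\rho+o(1)}\ell\,,\qquad\av{\sigma'^2+\sigma\sigma''}=1-\frac{2\kappa+o(1)}\ell\,.
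\end{equation}
These formulas and $K_\ell\asymp\ell^{-\kappa}$ hold trivially in the linear class.

Measure the derivatives in layer $\ell$ in the units
\begin{equation}
y_A=\ell^{-d_A}z_A\,,\qquad2d_A=(1+\kappa-\rho)|A|-\kappa\,.
\end{equation}
Hats will denote quantities in these units. By \eqref{eq:chain}, $\ell^{-d_A}\sigma_A(Z)=\hat\sigma_A(y)$, where
\[
\hat\sigma(y)=\ell^{\kappa/2}\sigma(\ell^{-\kappa/2}y)=y+\frac{t_2}{2\sqrt\ell}\,y^2+O(1/\ell)\,.
\]
Here and in the next display, each derivative of the remainder is bounded by $1/\ell$ times a fixed polynomial.\footnote{So depth alone produces a nearly linear, or shaped, activation of the kind imposed by design in Ref.~\cite{LNR}.} By \eqref{eq:rates}, the $\lambda_b$ and $\lambda_W$ terms of \eqref{eq:F} have coefficients $O(1/\ell)$ in these units. Passing to the units of layer $\ell+1$ contributes the factor $(1+1/\ell)^{-d_A-d_B}$. Altogether,
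\begin{equation}\label{eq:Fhat}
\hat F_{A\alpha,B\beta}=y_{A\alpha}\,y_{B\beta}+\ell^{-1/2}\,(\text{a cubic form in }y)+O(1/\ell)\,.
\end{equation}

We claim that $\hat g^{(\ell)}$ is bounded. It suffices to bound its diagonal, which we do by induction on $|A|$, starting from $\hat K\asymp1$. For $A\ne\es$ we have $\hat\sigma_A=\hat\sigma'(y_\es)\,y_A+O(\ell^{-1/2})$. The remainder involves only the $y_S$ with $S\subsetneq A$, and these are independent of the centered variable $y_A$. Therefore
\begin{equation}
\hat g^{(\ell+1)}_{AA}=\Big(1-\frac{2d_A+\rho+o(1)}\ell\Big)\hat g^{(\ell)}_{AA}+O(1/\ell)\,.
\end{equation}
Since $2d_A+\rho\ge1$, the claim follows. For $|A|=1$, the $\lambda_W$ term makes the source at least $c/\ell$, so $\Theta_\ell\asymp\ell^{1-\rho}$.

A cubic form has mean zero under every centered Gaussian. Hence \eqref{eq:Fhat} gives
\begin{equation}\label{eq:walk}
\hat J_\ell=\mathbb 1+O(1/\ell)\,,\qquad\mathrm{Cov}_{\hat g}(\hat F_\ell)=O(1)\,.
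\end{equation}
This is the random walk: each layer leaves the fluctuations nearly unchanged and adds noise of variance $O(1/n)$.

\subsection{Bounding the Walk}\label{sec:upper}

We must check that the $O(1/\ell)$ drift does not amplify the noise. Order the entries by $|A|+|B|$. At equal total size, put first those with both sets nonempty, then those with an empty set and $\alpha=\beta$, and then the rest. Formula~\eqref{eq:J} shows that $J_\ell$ is \emph{triangular} in this order. Its diagonal coefficient is
\[
\Lambda=\begin{cases}\av{\sigma'^2+\sigma\sigma''}&\text{if a set is empty and }\alpha=\beta\,,\\ \av{\sigma'(z_\alpha)\sigma'(z_\beta)}&\text{otherwise}\,.\end{cases}
\]
We claim that, for every odd entry,
\begin{equation}\label{eq:diag}
\Lambda\le1+\frac{d_A+d_B+o(1)}\ell\,.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:chis}, $\av{\sigma'(z_\alpha)\sigma'(z_\beta)}\le1-(\rho-o(1))/\ell$. If both sets are nonempty, then $d_A+d_B\ge1-\rho$, which suffices. If one is empty, then $d_A+d_B\ge-\rho/2\ge-\kappa/2$. This suffices when $\alpha=\beta$, by \eqref{eq:chis}, and also when $\rho\ge0$. In the one remaining case, $\rho<0$ and $\alpha\ne\beta$, the inputs decorrelate and $\Lambda\le1$ for large $\ell$, which again suffices.\footnote{The decorrelation is also discussed in Ref.~\cite{CPV}; here is a proof of what we need. Put $\zeta=z_\alpha-z_\beta$, $m=(z_\alpha+z_\beta)/2$, and $D_\ell=\av{\zeta^2}$. We have $D_\ell>0$ by induction, because the inputs differ and $\sigma$ is injective near $0$. Since $t_3+t_2^2=-a\rho$, Taylor expansion gives
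\[
[\sigma(z_\alpha)-\sigma(z_\beta)]^2=\zeta^2\big[1+2t_2m-a\rho\,m^2+t_3\zeta^2/12+\text{third order}\big]\,.
\]
Use $-a\rho>0$, $\av{\zeta^2m^2}\ge D_\ell\av{m^2}$, and $\av{m^2}=(1+o(1))/(a\ell)-D_\ell/4$. The bounded positive sequence $h_\ell=a\ell D_\ell$ then satisfies $h_{\ell+1}/h_\ell\ge1+(1-\rho)(1-h_\ell-o(1))/\ell$, so $\liminf h_\ell\ge1$. Finally,
\[
\Lambda=\tfrac12\av{\sigma'(z_\alpha)^2+\sigma'(z_\beta)^2}-\tfrac12\av{[\sigma'(z_\alpha)-\sigma'(z_\beta)]^2}=1-\frac{\rho+2(1-\rho)h_\ell+o(1)}\ell\,,
\]
which is less than $1$ for large $\ell$.}

Thus, on the odd entries, $\hat J_\ell$ is triangular, with diagonal entries in $[0,1+o(1/\ell)]$ for large $\ell$ and other entries $O(1/\ell)$. Rescale the coordinates, in order, by successive powers of a fixed constant, chosen so that the strictly triangular part has norm at most $1/(16\ell)$. In the resulting Euclidean norm,
\begin{equation}\label{eq:norm}
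\|\hat J_\ell\|\le1+\frac1{8\ell}\qquad\text{for }\ell\ge\ell_0\,.
\end{equation}
Taking the trace of \eqref{eq:Sigma} over the odd block now gives
\begin{equation}
\mathrm{tr}\,\hat\Sigma^{(\ell+1)}\le\Big(1+\frac1{2\ell}\Big)\mathrm{tr}\,\hat\Sigma^{(\ell)}+O(1)\,,\qquad\text{so}\qquad\mathrm{tr}\,\hat\Sigma^{(L)}\lesssim L\,.
\end{equation}
Since $\hat\Sigma$ is positive semidefinite, every entry of this block is $O(L)$.

To restore units in \eqref{eq:wick}, we multiply by $L^{d_{A_0}+\dots+d_{A_3}}$. For the dNTK this is $L^{2(1-\rho)}\asymp\Theta_L^2$, and for either ddNTK it is $L^{3(1-\rho)+\kappa}\asymp\Theta_L^3/K_L$. With \eqref{eq:exact} and $\eta_0\asymp1/\Theta_L$, this proves \eqref{eq:depth}.

\subsection{Attaining the Bound}\label{sec:lower}

Take a single input with $i_0=i_1$ and $i_2=i_3$, and for now allow any order-one hyperparameters. Name four odd entries
\[
u=(2,3)\,,\qquad v=(12,13)\,,\qquad w=(12,3)\,,\qquad w'=(13,2)\,.
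\]
The three pairings for $\dd{II}$ in \eqref{eq:wick} are $\Sigma_{uv}$ and, if all output indices agree, $\Sigma_{ww'}$ and $\Sigma_{(12,2),(13,3)}$. The last is nonnegative, because $G_{12,2}$ and $G_{13,3}$ are i.i.d.\ given $\theta$ and $\xi_1$.

By \eqref{eq:J} and \eqref{eq:parity}, $J_\ell$ multiplies each of $\delta G_u,\delta G_w,\delta G_{w'}$ by $\chi_\ell$, while
\[
\delta G_v\mapsto\chi_\ell\,\delta G_v+\big[C_W\av{\sigma''^2}\Theta_\ell+\lambda_W\av{\sigma'^2}\big]\delta G_u\,.
\]
Using $\sigma_{12}=\sigma'z_{12}+\sigma''z_1z_2$ and independence, the noise covariances are
\begin{gather*}
\av{F_u^2}=C_W^2\av{\sigma'^4}\Theta_\ell^2\,,\qquad\av{F_wF_{w'}}=C_W^2\av{\sigma'^2\sigma''^2}\Theta_\ell^3\,,\\
\av{F_uF_v}=\av{F_wF_{w'}}+C_W\lambda_W\av{\sigma'^4}\Theta_\ell^2>0\,.
\end{gather*}
Every coefficient is nonnegative. So \eqref{eq:Sigma} gives $\Sigma_{ww'}\ge0$ and $R_{\mathrm{II}}\ge\eta_0^3\Sigma^{(L)}_{uv}>0$, which completes (ii). At criticality, the same formulas give, for large $\ell$,
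\begin{equation}
\hat\Sigma^{(\ell+1)}_{uu}\ge\Big(1-\frac C\ell\Big)\hat\Sigma^{(\ell)}_{uu}+c\,,\qquad
\hat\Sigma^{(\ell+1)}_{uv}\ge\Big(1-\frac C\ell\Big)\hat\Sigma^{(\ell)}_{uv}+\frac c\ell\,\hat\Sigma^{(\ell)}_{uu}\,.
\end{equation}
Hence $\hat\Sigma^{(L)}_{uu}\gtrsim L$, and then $\hat\Sigma^{(L)}_{uv}\gtrsim L$. This completes (iii) and the proof of the theorem.\hfill$\square$

\section{Reading Off the Limits}\label{sec:limits}

The two factors in $\gamma=(L/n)\,n^s$ have separate origins. The first is the variance of a random walk, and the second comes from rescaling the output. The limits listed in Ref.~\cite{Y} can be read from them.
\begin{itemize}
\item For $s<1$ and fixed $L$, the mean differentials vanish as $n\to\infty$.
\item For $s=1$ and fixed $L$, the type-II ddNTK stays of order one.
\item For $0\le s<1$ and $L\asymp n^{1-s}$, its leading term stays of order one in the units of the theorem. The dNTK term $O(L/n)$ vanishes if $s>0$.
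\end{itemize}
The third limit requires control of the error in \eqref{eq:width} as $L$ grows, which Ref.~\cite{Y} does not address. Appendix~\ref{app:joint} supplies it for critical activations with $|\sigma'|\le1$. We make no such claim for other activations.

\appendix

\section{Growing Depth Together with Width}\label{app:joint}

Let the network be critical with $|\sigma'|\le1$, as for the linear, $\tanh$, and $\sin$ activations. We show that, uniformly for $L\le n$,
\begin{equation}\label{eq:uniform}
\big|n\,\E[f^3\eta^2\dH]-P\big|+K_L\big|n^{1-s}\E[\eta^3\dd{I,II}]-R_{\mathrm{I,II}}\big|\lesssim L\sqrt{L/n}\,.
\end{equation}
So the upper bounds of the theorem hold for the expectations themselves when $L\le n$, and the lower bound holds when $L\le cn$ for a small constant $c$.

Here $t_2=0$ and $\rho=\kappa$. Then \eqref{eq:diag} also holds for $A=B$, by \eqref{eq:chis} and Cauchy--Schwarz, so we may choose the norm in \eqref{eq:norm} on all entries. Put $X_\ell=\hat\Delta^{(\ell)}$. By \eqref{eq:price} and \eqref{eq:Fhat},
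\begin{equation}\label{eq:X}
X_{\ell+1}=\hat J_\ell X_\ell+\hat N_\ell+O\big(|X_\ell|^2(1+|X_\ell|)^C/\ell\big)\,,
\end{equation}
and the conditional $L^k$ norm of $\hat N_\ell$ is $O(n^{-1/2}(1+|X_\ell|)^C)$. Constants may depend on $k$.

\emph{Before a large deviation.} Choose $\epsilon>0$ so that the conditional mean of \eqref{eq:X} has norm at most $(1+\frac1{4\ell})|X_\ell|$ whenever $|X_\ell|\le\epsilon$ and $\ell\ge\ell_0$. Let $\tau$ be the first $\ell\ge\ell_0$ with $|X_\ell|>\epsilon$, and put $Y_\ell=X_{\min(\ell,\tau)}$. If $N$ is centered given $U$ and $k$ is even, then expanding the $k$th power and applying H\"older's inequality gives $\|U+N\|_k^2\le\|U\|_k^2+C\|N\|_k^2$. Hence $\|Y_{\ell+1}\|_k^2\le(1+\frac1{4\ell})^2\|Y_\ell\|_k^2+C/n$. For every $k$, we conclude that
\begin{equation}\label{eq:stop}
\|Y_\ell\|_k\lesssim\sqrt{\ell/n}\,,\qquad\mathbb P(\tau\le m)\lesssim(m/n)^{k/2}\,.
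\end{equation}

\emph{After a large deviation.} We have $|\hat\sigma(y)|\le|y|$ and $|\hat\sigma'|\le1$, and the higher derivatives of $\hat\sigma$ are $O(1/\ell)$ times polynomials. So each diagonal entry satisfies
\[
\hat F_{AA}\le(1+C/\ell)\,y_A^2+\ell^{-1}\,\mathrm{poly}(y_S:S\subsetneq A)\,.
\]
The layer average of $y_A^2$ is $\hat G_{AA}$ times an independent normalized chi-square variable, whose $L^k$ norm is $1+O(1/n)\le1+O(1/\ell)$. Minkowski's inequality and induction on $|A|$ then give, for $m\le L\le n$,
\[
\E\big[|X_L|^k\,\big|\,X_m\big]\lesssim(L/m)^C(1+|X_m|)^C\,.
\]
Apply this at $m=\tau$. By Cauchy--Schwarz and \eqref{eq:stop} with a sufficiently high moment,
\[
\E\big[|X_L|^k;\,\tau\le L\big]\lesssim\Big(\sum_{j\ge0}2^{2Cj}\,\mathbb P(\tau\le2^{-j}L)\Big)^{1/2}\lesssim(L/n)^{k/2}\,.
\]

Together, the two steps give $\|X_\ell\|_k\lesssim\sqrt{\ell/n}$ for all $\ell\le n$. The remainder in \eqref{eq:X} is therefore $O(1/n)$ in $L^2$, uniformly in $\ell$. So $n\,\E[X_\ell\otimes X_\ell]$ obeys the hatted form of \eqref{eq:Sigma} with an error $O(\sqrt{\ell/n})$ per layer. By \eqref{eq:norm}, these errors accumulate to $O(L\sqrt{L/n})$. Restoring units proves \eqref{eq:uniform}.

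\section{Covering Two Further Cases}\label{app:more}

\subsection{Non-Gaussian Weights}

The theorem persists for critical networks whose rescaled weights follow a fixed symmetric law, with all moments finite and with support containing a neighborhood of zero. The uniform law is an example. The lower bounds then hold for all sufficiently large $L$.

Keep the $\xi_e$ Gaussian. In the first layer, read $\av\cdot$ as the true law of $Z^{(1)}$. This changes the initial values $g^{(2)}$ and $\Sigma^{(2)}$, but not their parity or the positivity used above. In later layers, $Z_i$ is conditionally a Gaussian plus a sum of $O(n)$ independent symmetric terms of size $n^{-1/2}$, still with covariance $G$. Replace these terms by Gaussians one at a time, as in Lindeberg's argument. Three moments match, so each replacement changes the conditional means of $F$ and $F\otimes F$ by $O_\ell(n^{-2})$ in every $L^k$. The total, $O_\ell(1/n)$, is absorbed in \eqref{eq:lin}.

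Finally, \eqref{eq:wick} gains a term proportional to the fourth cumulant of the weights times $\av{\sigma_{A_0}\sigma_{A_1}\sigma_{A_2}\sigma_{A_3}}$. In the units of \S\ref{sec:units} this is $O(1)$, which is negligible beside $L$.

\subsection{Higher Differentials for One Hidden Layer}

For $L=2$, write $\tilde f=b+n_1^{-1/2}\sum_j\varphi(\vartheta_j)$. Here $\vartheta_j$ collects the incoming parameters and rescaled outgoing weights of neuron $j$. The $\vartheta_j$ are i.i.d., their learning rates are of order one, and $\E\varphi=0$.

Any differential $\mathcal T$ of the NTK contracts derivatives of $V\ge3$ copies of $f$ along the edges of a tree. Every edge touches a copy that is differentiated at least twice, so $b$ drops out. Mixed derivatives between different neurons vanish, so all edges use the same neuron. Thus $\widetilde{\mathcal T}=n_1^{-V/2}\sum_j\mathcal T(\vartheta_j)$.

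By \eqref{eq:rescale}, $\E[\eta^{V-1}\mathcal T]=O(n^{-m(1-s)})$ for $V=2m+2$. When $\mathcal T$ is multiplied by $f$, only matching neurons contribute to the mean. This gives $\E[f\,\eta^{V-1}\mathcal T]=O(n^{-m(1-s)-s})$ for $V=2m+1$. These are the two scalings in the appendix of Ref.~\cite{Y}.

\end{document}
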